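# Sharp gain bounds for passive soft-reset controllers with homogeneous energy functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Le and Teel showed that a passive hard-reset controller has a passive soft-reset implementation if its energy function is strongly convex and its dissipation inequality holds on an $\varepsilon$-inflated flow set. Their gain has order $\varepsilon^{-2}$. The worst-case gain is determined here for every even energy function of two or more variables that is homogeneous of degree two and has a Lipschitz gradient. Up to constant factors in the gain and in $\varepsilon$, it is $1/\delta(\varepsilon)$ for sector bounded data and $\varepsilon/\delta(\varepsilon)$ for Lipschitz data, where $\delta$ is the modulus of convexity of a sublevel set. It is finite for all small $\varepsilon$ exactly when the energy function is strictly convex. The lower bound holds for state-dependent gains and arbitrary storage functions. For linear data with input-independent resets and a dissipation margin $\eta$ in both state and input, mere convexity suffices, with a gain of order $\eta^{-2}$. This order is also optimal.

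## I. Introduction

Reset control goes back to Clegg's integrator [1] and the first-order reset elements of Horowitz and Rosenbaum [2]. Lyapunov conditions for linear reset systems were developed in [3] and [4], and energy-based resets for nonlinear lossless plants in [5]. The conditions in [4] require decrease on a slightly inflated flow set, a requirement that has been retained in much later work.

A soft reset replaces each jump with a fast motion toward the reset value, at a speed set by a gain $\gamma$. Teel [6] developed this implementation for linear systems. Le and Teel [7] proved that it preserves passivity of a nonlinear controller whose energy function is strongly convex. With convexity constant $\mu$ and inflation $\varepsilon$, their gain [7, (24)] has order $1/(\mu\varepsilon^2)$. Later work has supplied max-of-quadratics certificates [8] and conditions for input-to-state stability [9]. These results are sufficient conditions. To our knowledge, they do not determine how much convexity or how much gain is necessary.

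We answer both questions for homogeneous energy functions with Lipschitz gradients. As in [7], one gain must serve all passive plants. Section III fixes an energy function and a normalized class of controllers whose data have Hölder exponent $\beta\in[0,1]$. Section IV shows that a gain of order $\varepsilon^\beta/\delta(\varepsilon)$ suffices. Section V contains the main result: for *every* such energy function, some controller in the class needs that much gain, up to constant factors in the gain and in $\varepsilon$. Thus strong convexity can be relaxed to strict convexity and no further. The order $\varepsilon^{-2}$ in [7] is optimal for sector bounded data and improves to exactly $\varepsilon^{-1}$ for Lipschitz data. Section VI shows that a class of linear controllers escapes the dependence on $\delta$. The examples in Section VII show, among other things, that this last result is sharp.

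## II. Notation

The Euclidean norm and the norms it induces on matrices and linear functionals are written $|\cdot|$. We write $z=(x,u)\in\mathbb R^n\times\mathbb R^m$, with $n\ge2$ and $m\ge1$ throughout. The set $\mathrm{SGN}(s)$ is $\{s/|s|\}$ for $s\neq0$ and $[-1,1]$ for $s=0$. A function $V$ is *$\mu$-strongly convex* if $V-\mu|\cdot|^2$ is convex. A positive number divided by zero is $\infty$.

The *modulus of convexity* [10] of a norm $\|\cdot\|$ on $\mathbb R^n$ is, for $\ell\in(0,2]$,

$$\delta(\ell):=\min\left\{1-\tfrac12\|b+b'\| \;:\; \|b\|\le1,\ \|b'\|\le1,\ \|b-b'\|\ge\ell\right\}.$$

It is positive on $(0,2]$ exactly when $\|\cdot\|^2$ is strictly convex. Otherwise it vanishes for all small $\ell$.

We use two published facts. First, the minimum is attained with equality in all three constraints [12, Sec. 1.e]. Second, by a result of Figiel [11], [12, Sec. 1.e], there is an absolute constant $c_F$ such that

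$$\frac{\delta(\ell/2)}{\ell^2}\le c_F\,\frac{\delta(\ell')}{\ell'^2}\qquad\text{for }0<\ell\le\ell'\le2. \tag{1}$$

Taking $\ell'=2$ shows that $\delta(\ell)\le c_F\ell^2$ for $\ell\le1$.

## III. Passive hard-reset controllers and their soft implementations

The hard-reset controllers under study are

$$\dot x=f(z)\quad(z\in C),\qquad x^+=g(z)\quad(z\in D),\qquad y=h(z)\in\mathbb R^m. \tag{2}$$

With $\varphi(z)=z^TMz$ and $M=M^T$, the flow set, jump set, and inflated flow set are

$$C:=\{\varphi\le0\},\qquad D:=\{\varphi\ge0\},\qquad C_\varepsilon:=\{z:\varphi(z)\le\varepsilon|z|^2\}.$$

The following assumption is in force throughout. It does not include convexity.

**Assumption 1.** The function $V:\mathbb R^n\to\mathbb R_{\ge0}$ is continuously differentiable, and $V(\theta x)=\theta^2V(x)$ for all $\theta\in\mathbb R$. With $\|x\|:=\sqrt{2V(x)}$, there is $\kappa\ge1$ such that $\nabla V$ is $\kappa$-Lipschitz and $\kappa^{-1}|x|\le\|x\|\le\kappa|x|$. ∎

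If $V$ is convex, then $\|\cdot\|$ is a norm, and $\delta$ denotes its modulus of convexity. If $V$ is not convex, we set $\delta\equiv0$.

**Assumption 2.** For given $\varepsilon\in(0,1]$ and $\beta\in[0,1]$, the controller (2) has these properties.

1. (*Normalized data*) $|M|\le1$, the functions $f,g,h$ are continuous, and each $F\in\{f,h\}$ satisfies $F(0)=0$ and
$$|F(z)-F(z')|\le|z-z'|^\beta\max\{|z|,|z'|\}^{1-\beta}\qquad(z\ne z'). \tag{3}$$
2. (*Admissible jumps*) If $z\in D$, then $(g(z),u)\in C$ and $V(g(z))\le V(x)$.
3. (*Strictly passive flows*) For some $\rho\in(0,1]$,
$$\langle\nabla V(x),f(z)\rangle\le y^Tu-\rho|y|^2\qquad\forall z\in C_\varepsilon .$$
4. (*Detectability*) Every bounded solution that flows in $C$ for all $t\ge0$, with $u$ continuous and $y\equiv0$, satisfies $z(t)\to0$. ∎

This is a normalized version of [7, Assumption 1], with quadratic dissipation and without convexity. The bound on $M$ fixes the scale of $\varepsilon$. The case $\beta=1$ describes Lipschitz data. The case $\beta=0$ describes sector bounded data, since (3) then holds whenever $|F(z)|\le|z|/2$.

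A *gain* is a continuous function $\gamma:\mathbb R^{n+m}\to\mathbb R_{>0}$. The soft-reset implementation of [7] is

$$\dot x=f(z)+k\,(g(z)-x),\qquad k\in\gamma(z)\big(\mathrm{SGN}(\varphi(z))+1\big),\qquad y=h(z). \tag{4}$$

Thus $k=0$ outside $D$ and $k=2\gamma$ outside $C$. We call (4) *passive* if some function $W:\mathbb R^n\to\mathbb R_{\ge0}$ satisfies

$$W(x(t))-W(x(0))\le\int_0^ty^Tu$$

along all solutions with piecewise continuous inputs. The storage function $W$ need not be continuous or related to $V$.

An *admissible plant* is a system $\dot x_p=f_p(x_p,u_p)$, $y_p=h_p(x_p)$ that satisfies [7, Assumption 2]. Its data are continuous. It has a continuously differentiable, positive definite, radially unbounded $V_p$ with $\langle\nabla V_p,f_p\rangle\le y_p^Tu_p$. Its bounded solutions with $u_p\equiv y_p\equiv0$ tend to zero. The loop is closed by $u=-y_p$ and $u_p=y$.

The *worst-case gain* $\Gamma_\beta(V,\varepsilon)$ is the infimum of the numbers $\bar\gamma$ such that every controller satisfying Assumption 2 has a passive implementation (4) with some gain $\gamma\le\bar\gamma$. It is $\infty$ if there is no such number.

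## IV. Passive soft-reset controllers without strong convexity

The reset term in (4) removes energy at the rate $kd(z)$, where

$$d(z):=\langle\nabla V(x),x-g(z)\rangle .$$

Suppose that $V$ is convex. Then $\langle\nabla V(x),x\rangle=\|x\|^2$ and $\langle\nabla V(x),v\rangle\le\|x\|\|v\|$ for all $v$. If $z\in D$ and $g=g(z)\ne x$, then $\|g\|\le\|x\|$, so $x\neq0$ and

$$d(z)\ge2\|x\|\left(\|x\|-\tfrac12\|x+g\|\right)\ge2\|x\|^2\,\delta\!\left(\frac{\|x-g\|}{\|x\|}\right). \tag{5}$$

We insert this estimate into the argument of [7]. We also compare the flow at $z$ with the flow at the reset point, which produces the factor $\varepsilon^\beta$.

**Theorem 1.** *Suppose that $V$ is strictly convex and Assumption 2 holds. Let $c_1:=24c_F\kappa^9$ and $c_2:=1/(4\kappa^4)$. If $\gamma\ge c_1\varepsilon^\beta/\delta(c_2\varepsilon)$ everywhere, then the solutions of (4) satisfy*

$$\dot V\le y^Tu-\rho|y|^2-\tfrac12kd(z),\qquad kd(z)\ge0. \tag{6}$$

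*The origin of the loop formed with any admissible plant is then globally asymptotically stable.*

*Proof.* Define

$$q(z):=\langle\nabla V(x),f(z)\rangle-u^Th(z)+\rho|h(z)|^2 .$$

By (5), $kd\ge0$, with equality only if $k(g-x)=0$. Since $q\le0$ on $C_\varepsilon$, (6) holds there.

Let $z\notin C_\varepsilon$, and put $z^+:=(g,u)\in C$ and $\zeta:=|x-g|/|z|$. We have $|z^+|\le\kappa^2|z|$ and

$$\varepsilon|z|^2<\varphi(z)-\varphi(z^+)=(z-z^+)^TM(z+z^+)\le2\kappa^2\zeta|z|^2 .$$

Hence $\varepsilon/(2\kappa^2)\le\zeta\le2\kappa^2$ and $\|x-g\|/\|x\|\ge\varepsilon/(2\kappa^4)$. Applying (1) with $\ell=\varepsilon/(2\kappa^4)$ to (5) gives

$$d(z)\ge\frac{\delta(c_2\varepsilon)}{c_F\varepsilon^2}\,\zeta^2|z|^2 . \tag{7}$$

Since $q(z^+)\le0$,

$$\begin{aligned}q(z)\le{}&\langle\nabla V(x)-\nabla V(g),f(z^+)\rangle+\langle\nabla V(x),f(z)-f(z^+)\rangle\\&+\big(\rho h(z)+\rho h(z^+)-u\big)^T\big(h(z)-h(z^+)\big).\end{aligned}$$

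By (3), which also gives $|F(z)|\le|z|$, it follows that

$$q(z)\le\big(\kappa^3\zeta+4\kappa^4\zeta^\beta\big)|z|^2\le6\kappa^5\zeta^\beta|z|^2 .$$

Dividing by (7) and using $\zeta^{\beta-2}\le4\kappa^4\varepsilon^{\beta-2}$ yields $q\le\gamma d$. As $k=2\gamma$, (6) follows.

The stability argument is that of [7, Thm. 2]. By (6), $V+V_p$ is nonincreasing, which gives stability and boundedness. By the invariance principle [13], it remains to show that a complete solution on which $V+V_p$ is constant has zero energy.

On such a solution, $y=0$ and $k(g-x)=0$ almost everywhere. Outside $C$ we have $k>0$ and $g\ne x$. The solution therefore flows in $C$ with $\dot x=f(z)$, and so $z\to0$. Its limit set contains a complete solution with the same energy and with $x=0$ and $u_p=y_p=0$. Detectability of the plant forces that energy to be zero. ∎

## V. A matching lower bound

A reset along a chord of length $\varepsilon$ may remove only about $\delta(\varepsilon)$ of the energy. We build a controller in which the sign of the input selects one end of such a chord as the reset value. An oscillating input then keeps the soft reset from finishing. The state spends a fixed fraction of the time outside $C_\varepsilon$, where the flow creates energy at a rate of order $\varepsilon^\beta$. We first choose the chord.

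**Lemma 1.** *There is $\ell_0\in(0,\frac12]$ such that, for each $\ell\in(0,\ell_0]$, there are vectors $b_\pm$ and linear functionals $w,s$ with*

$$\|b_\pm\|=1,\qquad w(b_\pm)=1,\qquad s(b_\pm)=\pm1,\qquad|w|\le2\kappa^2,\qquad|s|\le6\kappa^4/\ell .$$

*On the convex cone $K$ generated by $b_+$ and $b_-$,*

$$\|x\|\ge(1-2\delta(\ell))\,w(x),\qquad|s(x)|\le w(x),\qquad|x|\le\kappa w(x). \tag{8}$$

*Proof.* Write $b_0:=(b_++b_-)/2$ and $v:=(b_+-b_-)/2$.

If $V$ is convex, take $\ell_0=\frac12$ and unit vectors $b_\pm$ with $\|b_+-b_-\|=\ell$ and $\|b_0\|=1-\delta(\ell)$. The triangle inequality gives $\delta(\ell)\le\ell/2\le\frac14$. A point $x=b_0\pm\theta v$ with $\theta\in[0,1]$ satisfies $x+\theta b_\mp=(1+\theta)b_0$, so $\|x\|\ge1-2\delta(\ell)$.

If $V$ is not convex, neither is $\{\|x\|\le1\}$, so some segment leaves this set and returns. It contains a segment $[b_-,b_+]$ with distinct endpoints, $\|b_\pm\|=1$, and $\|x\|\ge1$ throughout. Use that segment for every $\ell\le\ell_0:=\min\{\frac12,\|b_+-b_-\|\}$.

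In either case, Rolle's theorem gives a point $x_*$ of the segment with $\langle\nabla V(x_*),v\rangle=0$. Set

$$w(x):=\frac{\langle\nabla V(x_*),x\rangle}{\|x_*\|^2},\qquad s(x):=\frac{\langle v,\,x-w(x)b_0\rangle}{|v|^2}.$$

Euler's identity gives $w=1$ on the segment, and hence $s(b_\pm)=\pm1$. The bounds on $|w|$ and $|s|$ follow from $\|x_*\|\ge\frac12$, $|b_0|\le\kappa$, and $|v|\ge\ell/(2\kappa)$. The inequalities (8) hold on the segment and extend to $K$ by homogeneity. ∎

Converse passivity theorems such as [14] relate a loss of passivity to a loss of robust stability against passive plants. Here the destabilizing plant is explicit.

**Theorem 2.** *There are $c_3,c_4>0$, depending only on $\kappa$, and $\varepsilon_0>0$, depending on $V$, with the following property. For each $\varepsilon\in(0,\varepsilon_0]$, $\beta\in[0,1]$, and $m\ge1$, there is a controller with globally Lipschitz data that satisfies Assumption 2 and for which, with*

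$$\gamma_*:=\frac{c_3\,\varepsilon^\beta}{\delta(c_4\varepsilon)}\in(0,\infty],$$

*the following statements hold.*

*(a) If $\sup\gamma<\gamma_*$, then (4) is not passive.*

*(b) If $m\ge2$ and $\gamma(0)<\gamma_*$, then some lossless, linear, time-invariant admissible plant makes the closed-loop origin unstable.*

*Proof. Step 1: the controller.* Put

$$a:=\frac1{4(\kappa^2+16)},\qquad c_3:=\frac1{6000\kappa^2},\qquad c_4:=\frac{11\kappa^4}{a},\qquad\varepsilon_0:=\frac{\ell_0}{c_4},\qquad\lambda:=\frac{\varepsilon^\beta}{15\kappa^2}.$$

Apply Lemma 1 with $\ell=c_4\varepsilon$, and note that $\gamma_*=\lambda/(400\,\delta(\ell))$. Write $u=(u_1,\bar u)$, where $\bar u$ is absent if $m=1$. Define

$$\begin{aligned}\varphi(z)&:=\frac\varepsilon a\left(w(x)^2-s(x)u_1-|\bar u|^2\right),\\ \tau(z)&:=\min\{|u_1|,\|x\|,|w(x)|\},\\ \Lambda(z)&:=\lambda\min\left\{1,\max\left\{0,\frac{\varphi(z)}{\varepsilon|z|^2}-1\right\}\right\},\qquad\Lambda(0):=0 .\end{aligned}$$

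Let $P(z)$ be the projection of $u$ onto the Euclidean ball of radius $2|w(x)|$ centered at the origin. The controller is

$$\begin{aligned}f(z)&:=\left(\Lambda(z)-\tfrac\lambda{100}\right)x,\qquad h(z):=\tfrac\lambda{100}u-\Lambda(z)P(z),\\ g(z)&:=\tau(z)\,b_\pm\quad\text{for }\pm u_1\ge0 .\end{aligned} \tag{9}$$

*Step 2: Assumption 2 holds.* We have

$$|M|\le\frac\varepsilon a\left(|w|^2+|s|+1\right)\le\frac{11\kappa^4\varepsilon}{a\ell}=1 .$$

The function $g$ is Lipschitz because $\tau$ is Lipschitz and vanishes when $u_1=0$.

For distinct nonzero $z,z'$, let $Z:=\max\{|z|,|z'|\}$ and $\zeta:=|z-z'|/Z\le2$. The vectors $z/|z|$ and $z'/|z'|$ differ by at most $2\zeta$, so

$$|\Lambda(z)-\Lambda(z')|\le\lambda\min\{1,4\zeta/\varepsilon\}\le4\lambda(\zeta/\varepsilon)^\beta .$$

The maps $z\mapsto x$ and $P$ are $5\kappa^2$-Lipschitz and bounded in norm by $|z|$. Hence, for $F\in\{f,h\}$,

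$$|F(z)-F(z')|\le\left(4\lambda(\zeta/\varepsilon)^\beta+\lambda\left(5\kappa^2+\tfrac1{100}\right)\zeta\right)Z\le\zeta^\beta Z .$$

This is (3), and it extends to the origin by continuity. Using the bound $4\lambda\zeta/\varepsilon$ instead shows that $f$ and $h$ are globally Lipschitz.

The jumps are admissible because $\|g\|=\tau\le\|x\|$ and

$$\varphi(g,u)=\frac\varepsilon a\left(\tau^2-\tau|u_1|-|\bar u|^2\right)\le0 .$$

On $C_\varepsilon$ we have $\Lambda=0$, so $f=-\lambda x/100$ and $y=\lambda u/100$. This gives strict passivity with $\rho=1$, as well as detectability.

*Step 3: the input.* Suppose that $\gamma\le\bar\gamma<\gamma_*$. Let $T:=1/(64\bar\gamma+1)$ and $\omega:=2\pi/T$. If $m\ge2$, let

$$\sigma(t):=(\cos\omega t,\sin\omega t,0,\dots,0).$$

If $m=1$, let $\sigma$ be the $T$-periodic square wave that equals $1$ and $-1$ on alternate half periods. For any $\theta>0$, drive (4) by

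$$u=r\sigma,\qquad\dot r=-\sigma^Ty,\qquad x(0)=\theta b_0,\qquad r(0)=2\theta. \tag{10}$$

On each half period, the resulting inclusion is upper semicontinuous, with compact convex values and linear growth. It therefore has a solution on $[0,\infty)$, which we fix.

The function $f(z)$ is a scalar multiple of $x$, and $g(z)\in K$. Variation of constants shows that $x(t)\in K$ and $w:=w(x(t))>0$. Also $r>0$, and

$$\dot r=-\tfrac\lambda{100}r+\Lambda\min\{r,2w\}.$$

Put $\nu:=r/w$, $\chi:=s(x)/w\in[-1,1]$, and $\Delta:=k(1-\tau/w)\ge0$. Almost everywhere,

$$\frac{\dot w}w=\Lambda-\frac\lambda{100}-\Delta,\qquad\frac{\dot\nu}\nu=\Delta-\Lambda\max\left\{0,1-\frac2\nu\right\},\qquad\dot\chi=\frac{k\tau}w(\operatorname{sign}u_1-\chi). \tag{11}$$

Since $\nu(0)=2$ and $\dot\nu\ge0$ when $\nu\le2$, we have $\nu\ge2$ at all times.

If $k>0$, then $z\in D$, so $|\bar u|^2\le w^2+w|u_1|$. This forces $|u_1|\ge w$, since otherwise $r^2<3w^2$. By (8), $\tau\ge(1-2\delta(\ell))w$ at such times. Therefore

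$$0\le\Delta\le4\bar\gamma\,\delta(\ell)\le\lambda/100. \tag{12}$$

By (11) and (12), over one period $\chi$ varies by at most $4\bar\gamma T\le\frac1{16}$, and $\nu$ varies by a factor of at most $e^{\lambda T}<\frac87$.

*Step 4: growth.* We show by induction that $\nu(jT)\le\frac72$ for all integers $j\ge0$. This holds for $j=0$. If it holds for $j$, then $\nu\le4$ on $I:=[jT,(j+1)T]$.

Consider the times $t\in I$ at which $u_1(t)\chi(jT)\le0$ and $|\bar u(t)|\le r(t)/8$. They have measure at least $T\arcsin(\frac18)/\pi\ge T/26$. At these times,

$$s(x)u_1\le\frac{w|u_1|}{16}\le\frac{w^2}4,\qquad|\bar u|^2\le\frac{w^2}4,\qquad|z|^2\le(\kappa^2+16)w^2 .$$

Thus $\varphi(z)\ge\varepsilon w^2/(2a)\ge2\varepsilon|z|^2$ and $\Lambda=\lambda$. It follows that

$$\int_I\Lambda\,dt\ge\frac{\lambda T}{26}. \tag{13}$$

If $\nu\le3$ somewhere in $I$, then $\nu((j+1)T)\le\frac{24}7<\frac72$. Otherwise $1-2/\nu\ge\frac13$ on $I$, and (11)–(13) show that the increment of $\log\nu$ over $I$ is at most $\lambda T(\frac1{100}-\frac1{78})<0$. This completes the induction, so (13) holds on every period.

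Since $\frac1{26}-\frac2{100}>\frac1{60}$, the first equation in (11) gives

$$r(jT)\ge2w(x(jT))\ge2\theta\,e^{\lambda jT/60}. \tag{14}$$

*Step 5: conclusions.* By (10),

$$\int_0^ty^Tu=\tfrac12\left(r(0)^2-r(t)^2\right).$$

By (14), this is unbounded below. No nonnegative storage function exists, which proves (a).

For (b), choose $\bar\gamma\in(\gamma(0),\gamma_*)$ and a ball about the origin on which $\gamma\le\bar\gamma$. Apply Steps 3 and 4 to the gain $\min\{\gamma,\bar\gamma\}$. Let $Jv:=(-v_2,v_1,0,\dots,0)$, and consider

$$\dot x_p=\omega Jx_p+u_p,\qquad y_p=x_p. \tag{15}$$

This plant is admissible and lossless, with $V_p=\frac12|x_p|^2$. In closed loop, $\dot u=\omega Ju-y$. Because $y$ is a scalar multiple of $u$, the solution of (10) is a closed-loop solution for the gain $\gamma$ as long as it stays in the ball. By (14), it leaves the ball however small $\theta$ is. ∎

The hard-reset controller (9) behaves well with the same plant. For every $\omega$, the energy $V+V_p$ decays exponentially at the rate $\lambda/50$ during flows and does not increase at jumps.

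**Corollary 1.** *Let $\varepsilon>0$ be sufficiently small. If $V$ is strictly convex, then*

$$\frac{c_3\,\varepsilon^\beta}{\delta(c_4\varepsilon)}\le\Gamma_\beta(V,\varepsilon)\le\frac{c_1\,\varepsilon^\beta}{\delta(c_2\varepsilon)} .$$

*Otherwise $\Gamma_\beta(V,\varepsilon)=\infty$. For every $V$, the worst-case gain is at least a positive multiple of $\varepsilon^{\beta-2}$. For strongly convex $V$, it has exactly this order.*

*Proof.* Combine Theorems 1 and 2 with $\delta(\ell)\le c_F\ell^2$. If $V$ is $\mu$-strongly convex and $\|b\|,\|b'\|\le1$, then $\|(b+b')/2\|^2\le1-\mu|b-b'|^2/2$. Hence $\delta(\ell)\ge\mu\ell^2/(4\kappa^2)$. ∎

When $V$ is strongly convex, the controller (9) meets every condition of [7, Assumption 1]. The lower bound therefore applies within the setting of that paper.

## VI. Controllers with linear data

The controller (9) is nonlinear. We now consider

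$$f(z)=Ax+Bu,\qquad g(z)=Rx,\qquad h(z)=Hx+Eu, \tag{16}$$

and replace the inflation of $C$ by a margin $\eta\in(0,1]$:

$$q_0(z):=\langle\nabla V(x),f(z)\rangle-u^Th(z)\le-\eta|z|^2\qquad\forall z\in C. \tag{17}$$

A reset along a flat part of a level set removes no energy, so $V$ need not be a storage function for (4). We add a term that accounts for the energy created while a reset is in progress.

**Theorem 3.** *Suppose that $V$ is convex, the matrices in (16) have norm at most $\kappa$, and Assumption 2.2 and (17) hold. There is $c_5$, depending only on $\kappa$, such that for every constant gain $\gamma\ge c_5/\eta^2$ there is a locally Lipschitz function $W\ge V$, with $W(0)=0$, that satisfies*

$$\dot W\le y^Tu-\tfrac\eta8|z|^2$$

*almost everywhere along the solutions of (4).*

*Proof.* Constants implied by $O(\cdot)$ depend only on $\kappa$. Let $N:=R-I$ and $\tau:=c\eta$, where $c\in(0,1]$ will be small in terms of $\kappa$. Average the gradient along the reset motion:

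$$p(x):=\frac1\tau\int_0^\tau\nabla V(e^{tN}x)\,dt .$$

Then $p$ is $O(1)$-Lipschitz and $|p(x)-\nabla V(x)|=O(\tau)|x|$. A prime will denote the one-sided directional derivative at $x$ along $Nx$. In particular,

$$p'(x)=\tau^{-1}\left(\nabla V(e^{\tau N}x)-\nabla V(x)\right).$$

Suppose that $V(Rx)\le V(x)$. By convexity, $d:=-\langle\nabla V(x),Nx\rangle\ge0$ and $V(x+tNx)\le V(x)$ for $t\in[0,1]$. A convex function with $\kappa$-Lipschitz gradient satisfies [15, Thm. 2.1.5]

$$|\nabla V(\xi)-\nabla V(x)|^2\le2\kappa\left(V(\xi)-V(x)-\langle\nabla V(x),\xi-x\rangle\right).$$

Thus $|\nabla V(x+tNx)-\nabla V(x)|^2\le2\kappa td$. Since $|e^{\tau N}x-x-\tau Nx|=O(\tau^2)|x|$, we obtain

$$|p'(x)|+|\nabla V(Rx)-\nabla V(x)|=O\left(\tau|x|+\sqrt{d/\tau}\right). \tag{18}$$

Define

$$q_1(z):=q_0(z)+\tfrac\eta2|z|^2,\qquad Q(z):=\langle p(x),f(z)\rangle-u^Th(z)+\tfrac\eta2|z|^2 .$$

Then $|Q-q_1|=O(\tau)|z|^2$. For small $c$,

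$$Q\ge q_0+\tfrac\eta4|z|^2\ \text{ everywhere},\qquad Q\le-\tfrac\eta4|z|^2\ \text{ on }C. \tag{19}$$

Each point $(0,u)$ is fixed by the reset, so it lies in $C$ by Assumption 2.2. Then (17) gives $S:=\frac12(E+E^T)-\frac\eta2I\ge\frac\eta2I$. With $b(x):=B^Tp(x)-Hx$, the maximum of $Q(x,\cdot)$ is attained at $u_*=\frac12S^{-1}b(x)$ and equals

$$Q_*(x)=Q(x,0)+\tfrac14b(x)^TS^{-1}b(x).$$

Let $\psi:=\max\{0,Q_*\}$. Its Lipschitz constant on $\{|x|\le r\}$ is $O(r/\eta)$. We claim that

$$V(Rx)\le V(x)\quad\Longrightarrow\quad\psi'(x)\le-\psi(x)+O(\tau)|x|^2+O(\tau^{-2})\,d. \tag{20}$$

If $x=0$ or $Q_*(x)<0$, then $\psi=\psi'=0$ and the claim holds. Otherwise (19) shows that $z_*:=(x,u_*)\in D$, so $z^+:=(Rx,u_*)\in C$. Direct calculation gives

$$Q_*'=\langle p',f(z_*)\rangle+\langle p,ANx\rangle-u_*^THNx+\eta\langle x,Nx\rangle$$

and

$$\begin{aligned}q_1(z^+)-q_1(z_*)={}&\langle\nabla V(Rx)-\nabla V(x),f(z^+)\rangle+\langle\nabla V(x),ANx\rangle\\&-u_*^THNx+\eta\langle x,Nx\rangle+\tfrac\eta2|Nx|^2 .\end{aligned}$$

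Subtracting and using (18),

$$Q_*'\le q_1(z^+)-q_1(z_*)+O\left(\tau|x|+\sqrt{d/\tau}\right)|z_*| .$$

The terms on the right satisfy

$$q_1(z^+)\le-\tfrac\eta2|u_*|^2,\qquad q_1(z_*)\ge Q_*-O(\tau)|z_*|^2,\qquad\sqrt{d/\tau}\,|z_*|\le\tau|z_*|^2+d/\tau^2 .$$

For small $c$, the term $-\frac\eta2|u_*|^2$ absorbs all terms $O(\tau)|u_*|^2$. This proves (20), because $\psi'=Q_*'$ when $Q_*>0$ and $\psi'=\max\{0,Q_*'\}$ when $Q_*=0$.

Set $W:=V+\psi/(2\gamma)$. Along $\dot x=f+kNx$, almost everywhere,

$$\dot\psi\le k\psi'+O(\eta^{-1})|z|^2 .$$

Whenever $k>0$, we have $z\in D$ and (20) applies. Since $k\le2\gamma$,

$$\dot W-y^Tu\le\left(q_0-\frac k{2\gamma}\psi\right)-kd\left(1-O\!\left(\frac1{\gamma\tau^2}\right)\right)+O\!\left(\tau+\frac1{\gamma\eta}\right)|z|^2 .$$

The first term is at most $-\frac\eta4|z|^2$. On $C$ this follows from (17), and outside $C$ it follows from $k=2\gamma$ and (19). Choosing $c$ small and then $c_5$ large makes the second term nonpositive and the third at most $\frac\eta8|z|^2$. ∎

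## VII. Illustrations

### A. Energy functions built from $p$-norms

Let $V(x)=\frac12(\sum_i|x_i|^p)^{2/p}$ with $2<p<\infty$. Assumption 1 holds, but $V$ is not strongly convex, so it is not covered by [7]. Its modulus of convexity is [16]

$$\delta(\ell)=1-\left(1-(\ell/2)^p\right)^{1/p}.$$

By Corollary 1, the worst-case gain has order exactly $\varepsilon^{\beta-p}$.

### B. An energy function with flat faces

On $\mathbb R^2$, consider

$$V(x):=\begin{cases}x_1^2/4,&|x_2|\le|x_1|/2,\\ x_2^2/4,&|x_1|\le|x_2|/2,\\ (x_1^2-|x_1x_2|+x_2^2)/3,&\text{otherwise.}\end{cases}$$

This function is continuously differentiable, and each piece has a Hessian between $0$ and $I$. It is therefore convex, with a $1$-Lipschitz gradient. Also $|x|^2/6\le V(x)\le|x|^2/4$.

*The factor $1/\mu$ in [7] is necessary.* For $\mu\in(0,1]$, the function $V+\mu|x|^2$ is $\mu$-strongly convex and satisfies Assumption 1 with $\kappa=3$. In its norm, unit vectors $(x_1,\pm x_2)$ with $x_2$ small are at distance $\ell\ge\sqrt2|x_2|$, and their midpoint has squared norm $1-2\mu x_2^2$. Thus $\delta(\ell)\le\mu\ell^2$ for small $\ell$. Theorem 2 gives $\Gamma_0\ge c/(\mu\varepsilon^2)$ for small $\varepsilon$, with $c>0$ absolute.

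*The exponent in Theorem 3 is optimal.* Use $V$ itself. For $\alpha\in(0,\frac1{50}]$, take $m=2$ and

$$\begin{aligned}f(z)&=\left(-\alpha x_1+u_1,\ \tfrac12x_1-(1+\alpha)x_2\right),&g(z)&=(x_1,0),\\ h(z)&=\left(\tfrac12x_1+u_1,\ x_2+2\alpha u_2\right),&\varphi(z)&=-u_2x_2-\alpha|u|^2 .\end{aligned}$$

Jumps land in $C$. They do not increase $V$, which is convex and even in $x_2$. With $v:=\partial V/\partial x_2$, inspection of the three pieces gives

$$\left|\frac{\partial V}{\partial x_1}-\frac{x_1}2\right|\le|v|,\qquad v\left(x_2-\frac{x_1}2\right)\ge v^2 .$$

Consequently,

$$q_0\le-2\alpha V+|u_1||v|-v^2-u_1^2-u_2x_2-2\alpha u_2^2\le\varphi(z)-\tfrac\alpha3|z|^2 .$$

Theorem 3 applies with $\kappa=2$ and $\eta=\alpha/3$.

Now let $\gamma\le10^{-4}\alpha^{-2}$ be any gain. Start at $x=(1,0)$ and hold $u_1=\alpha$. Then $x_1\equiv1$, $x_2\ge0$, and $u_1y_1\le\alpha$. Repeat the following two phases.

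1. Set $u_2=0$ for one unit of time. Then $\varphi<0$, so $k=0$, and the phase ends with $x_2\ge(1-e^{-1})/3>\frac15$.
2. Set $u_2=-1/(40\alpha)$ for a time $\theta:=2400\alpha^2\le1$. We have $\dot x_2\ge-2\gamma x_2$ whenever $x_2\le\frac13$, and $2\gamma\theta\le\frac12$. Hence $x_2\ge\frac1{10}$ and $u_2y_2\le-1/(800\alpha)$ throughout the phase.

The integral of $y^Tu$ over each cycle is at most $2\alpha-3\alpha=-\alpha$. So (4) is not passive, and a gain of order $\eta^{-2}$ is necessary.

### C. A linear controller with a nonconvex energy function

Convexity cannot be removed from Theorem 3. Take

$$f(z)=(x_1,-3x_2),\qquad g(z)=(0,4x_1+x_2),\qquad y=u,\qquad\varphi(z)=x_1^2-x_2^2,$$

and $V(x)=|x|\sqrt{625x_1^2+x_2^2}$, which satisfies Assumption 1. Jumps land in $C$, and $V(g)\le25x_1^2\le V(x)$ on $D$. On $C$, for $x\ne0$,

$$\frac{\langle\nabla V,f\rangle}V=\frac{x_1^2-3x_2^2}{x_1^2+x_2^2}+\frac{625x_1^2-3x_2^2}{625x_1^2+x_2^2}\le-1+\frac{622}{626}.$$

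Since $V\ge|x|^2$, (17) holds with $\eta=1/200$.

For (4), the set $D$ is forward invariant because $\dot\varphi>0$ wherever $\varphi<0$. The reset leaves $L:=4x_1+x_2$ unchanged, so $\dot L=4x_1-3x_2$. On $D$ this gives $L\dot L\ge L^2/5$. The closed-loop origin is therefore unstable for every gain and every admissible plant.

## VIII. Conclusions

For homogeneous energy functions with Lipschitz gradients, the modulus of convexity determines the worst-case soft-reset gain. Within this class, the strong convexity hypothesis of [7] can be weakened exactly to strict convexity. The order $1/(\mu\varepsilon^2)$ in [7] is optimal for sector bounded data, while Lipschitz data save one power of $\varepsilon$. Linear controllers with resets $x^+=Rx$ and a margin $\eta$ need only convexity, with a worst-case gain of order $\eta^{-2}$. These bounds concern passivity, so a particular loop may be stable with a smaller gain. We have not determined whether Theorem 3 extends to linear resets that depend on the input.
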